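# SGD CAN CONVERGE TO MINIMA AT WHICH EVERY LINEARIZATION IS UNSTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual explanation of why stochastic gradient descent (SGD) selects flat minima is that it cannot converge to a minimum whose linearization is unstable. For ReLU networks this reasoning sets aside the kinks, the minima at which the model is not differentiable. We show that the conclusion can fail there by an arbitrary margin, for plain SGD with batch size one and a constant learning rate.

For a max-pooled linear filter we construct an open set of inputs on which every linearization at every global minimum has an arbitrarily large Lyapunov exponent. SGD nevertheless converges to a global minimum almost surely, for all labels and from every initialization. A local version holds for one-hidden-layer ReLU networks with both layers trained.

We also identify a regime in which kinks can be ignored. Take a wide, randomly initialized ReLU network with a fixed output layer, and inputs in general position whose inverse tangent kernel satisfies a sign condition. For all but countably many learning rates below an explicit bound, the limit of SGD is differentiable with probability tending to one. For generic linearly independent inputs and small learning rates, gradient descent instead ends on order $\sqrt m$ kinks at width $m$, with probability bounded away from zero.

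## 1 INTRODUCTION

An over-parameterized model has many global minima, and the learning rate helps to decide which one is found. The accepted account linearizes SGD at a minimum and discards the minimum if the linear recursion is unstable. The networks to which this account is applied are usually not smooth.

The paper *On the Convergence of SGD under the Over-Parameter Setting*, cited below as [S], seeks such an exclusion principle for general non-smooth models. It objects both to ignoring non-smooth points and to replacing SGD by a linearization. Two questions lie behind these objections.

1. Must a limit of SGD be linearly stable, at least on one of the smooth pieces that meet there?
2. Kinks usually form a lower-dimensional part of the set of global minima. When does training avoid them?

**Related Works** Wu et al. (2018) studied selection by mean-square linear stability. Mulayoff et al. (2021) and Qiao et al. (2024) derived smoothness and generalization bounds for stable minima of ReLU networks. The former also treat stability in expectation at non-differentiable minima. Stability of moments, however, is not necessary for convergence (Ziyin et al., 2023).

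The closest result is that of Chemnitz & Engel (2024). For smooth models, under regularity hypotheses, they prove that a minimum belongs to the support of the limit of SGD if its Lyapunov exponent is negative, and does not if it is positive. For non-smooth models, Bianchi et al. (2022) show that the iterates typically avoid non-differentiable points at every finite time. This does not determine whether the limit is such a point. To our knowledge, neither question has been answered for limits of SGD.

We borrow several ideas. Switching can stabilize unstable linear systems (Liberzon, 2003), and matrix products equal to zero are the subject of the mortality problem (Paterson, 1970). Our lower bound on Lyapunov exponents is a real-variable form of the argument of Herman (1983). The wide-network estimates follow Du et al. (2019), and the capture of gradient descent is a discrete sliding motion (Filippov, 1988). We use no theorem of [S].

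**Contributions**

1. We answer the first question negatively. For a max-pooling model on an open set of inputs, SGD converges almost surely from every initialization although no global minimum has a stable linearization (Theorem 3.1). The same happens locally, with probability close to one, in a standard ReLU network (Theorem 3.2).
2. For wide ReLU networks with a fixed output layer, we give explicit conditions on the inputs and the learning rate under which SGD avoids kinks with probability tending to one (Theorem 3.3).
3. We show that this is an effect of sampling. For generic linearly independent inputs and small learning rates, full-batch gradient descent has no such property (Theorem 3.4).

Theorems 3.1 and 3.2 are existence results. Their open sets may be very small, and we do not claim that they describe typical data.

**Technical Insight** On one smooth piece, $N$ examples move the parameter in $N$ directions. At a kink, one example has two gradients, so there are $N+1$ directions. We arrange that a finite sequence of examples, using both gradients, removes the error in all these directions. After a small perturbation, the sequence still contracts strongly enough to outweigh the expansion caused by all other sequences. On each single piece, one example with a large gradient makes the recursion strongly unstable.

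In a wide network, a single kink has almost no effect on the residual. The random order can then reverse the sign of the residual, and a neuron cannot stay on its kink through all possible reversals.

## 2 PROBLEM FORMULATION

Section 2.1 defines the algorithms and the stability notion. Section 2.2 describes the networks.

### 2.1 NON-SMOOTH OPTIMIZATION UNDER OVER-PARAMETRIZATION

For data $(x_i,y_i)_{i\le N}$, put
$$
r_i(\theta)=f(\theta,x_i)-y_i,\qquad g(\theta)=\frac1{2N}\sum_{i=1}^N r_i(\theta)^2,\qquad J^*=\{g=0\}.
$$
SGD with learning rate $\epsilon_0$ is
$$
\theta_{n+1}=\theta_n-\epsilon_0\,r_{i_n}(\theta_n)\,\tilde\nabla f(\theta_n,x_{i_n}),\tag{1}
$$
where the $i_n$ are independent and uniform on $\{1,\dots,N\}$. Here $\tilde\nabla f$ is the gradient of the active smooth piece. A ReLU is inactive at zero, and a tie in a maximum selects its first argument. Gradient descent (GD) averages the update over all examples. A *word* is a finite sequence of examples.

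**Definition 1.** A point $\theta^*\in J^*$ is a *kink* if some $f(\cdot,x_i)$ is not differentiable there. A *branch* at $\theta^*$ chooses, for each example, a smooth piece obtained by resolving the ties at $\theta^*$. If these pieces have gradients $v_1,\dots,v_N$, the *sharpness* of the branch is the top eigenvalue of $N^{-1}\sum_i v_iv_i^T$, and its *Lyapunov exponent* is
$$
\lambda=\lim_{n\to\infty}\frac1n\,\mathbb E\log\big\|(I-\epsilon_0v_{i_n}v_{i_n}^T)\cdots(I-\epsilon_0v_{i_1}v_{i_1}^T)\big\|.
$$
We call $\theta^*$ *$M$-unstable* if every branch has $\lambda\ge M$ and sharpness at least $M/\epsilon_0$.

When $\lambda>0$, it equals the exponent on the span of the $v_i$, which is the one used by Chemnitz & Engel (2024).

### 2.2 THREE TYPES OF NETWORKS

Write $s_+=\max\{s,0\}$. The *max-pooled filter* acts on inputs with two patches:
$$
f(\theta,x)=\max\{\theta^Tx',\theta^Tx''\},\qquad \theta\in\mathbb R^d,\quad x=(x',x'')\in\mathbb R^{2d}.\tag{2}
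$$
The *one-hidden-layer network*, with all $a_j,w_j$ trained, is
$$
f(\theta,x)=\sum_{j=1}^m a_j(w_j^Tx)_+,\qquad x\in\mathbb R^p.\tag{3}
$$
The *wide network* is
$$
f(\theta,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j(w_j^Tx)_+.\tag{4}
$$
In (4), the $a_j$ are independent uniform signs and stay fixed. The $w_j$ start as independent standard Gaussian vectors, and the inputs have unit length. Define
$$
G_{ik}=x_i^Tx_k,\qquad K_{ik}=G_{ik}\,\frac{\pi-\arccos G_{ik}}{2\pi},\qquad Q=K^{-1}.
$$
The kernel $K$ is positive definite if no two inputs are parallel (Du et al., 2019).

**Assumption 2.1.** We have $N\ge3$, and:

1. any three inputs are linearly independent, and $G$ and $Q$ have no zero entry;
2. $Q_{ik}Q_{kl}Q_{li}<0$ for some $i,k,l$.

Near $G=I$ we have $Q=2I-(G-I)+O(\|G-I\|^2)$. By analyticity, item 1 therefore holds for almost all inputs when $p\ge N$. Given item 1, item 2 fails only if the signs of $Q_{ik}$ factor as $s_is_k$. For independent uniform inputs and $p\to\infty$, its probability consequently tends to $1-2^{-(N-1)(N-2)/2}$.

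## 3 MAIN RESULTS

In our first result, linear stability excludes every global minimum, yet training always succeeds.

**Theorem 3.1.** *Let $N\ge5$, $d\ge N+1$, $\epsilon_0>0$ and $M\ge1$. For model (2), there is a nonempty open set of inputs $(x_1,\dots,x_N)$ such that, for all labels:*

1. *Every global minimum is $M$-unstable.*
2. *From every $\theta_1$, SGD converges almost surely to a point of $J^*$, along a path of finite length.*
3. *For Lebesgue-almost every $\theta_1$, the limit is almost surely a kink.*

*Proof sketch.* **Step 1** constructs a piecewise linear system whose two branches are strongly unstable. **Step 2** gives words of bounded length that send any state away from the minima almost to the kink. **Step 3** combines the two. Near a differentiable minimum, instability increases the residual while the distance to the kink hardly changes. Once the residual is large enough, Step 2 contracts that distance on average. Sections A.1–A.3 give the proof.

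In this construction $J^*$ is a Lipschitz manifold of dimension $d-N$. The limits in item 3 lie in a submanifold of dimension $d-N-1$.

Neither weight sharing nor pooling is needed.

**Theorem 3.2.** *Let $N\ge5$, $p\ge N$, $m\ge N+1$, $\epsilon_0>0$ and $M\ge1$. For model (3), there is a nonempty open set of data $(x_i,y_i)_{i\le N}$ with the following property. There are a kink $\theta^*$, a neighborhood $U$ of it, and $C,\gamma>0$ such that every global minimum in $U$ is $M$-unstable and, for almost every $\theta_1\in U$,*
$$
P(\theta_n\text{ converges to a kink in }U)\ge1-C\|\theta_1-\theta^*\|^\gamma.
$$

*Proof sketch.* The gradients of our system have nonnegative coordinates in a basis of the kink hyperplane. We realize these coordinates as the activations of $N$ neurons. One further neuron supplies the kink. Section A.4 gives the proof.

Both theorems hold on open sets, so no genericity assumption on the data restores the exclusion principle. In the kernel regime, however, kinks can be ruled out.

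**Theorem 3.3.** *Consider model (4) under Assumption 2.1, with arbitrary fixed labels. For all but countably many $\epsilon_0\in(0,2)$,*
$$
\lim_{m\to\infty}P\big(\text{SGD converges to a point of }J^*\text{ with }w_j^Tx_i\ne0\text{ for all }i,j\big)=1.
$$

On this event the activation pattern changes only finitely often. From then on, SGD coincides exactly with its linearization at the limit.

*Proof sketch.* A neuron converging to a kink must follow the shrinking residual. We show that following it under every word would force an integer relation between polynomials in $\epsilon_0$ of distinct degrees. Hence some word of bounded length releases the neuron, and Lévy's zero-one law finishes the argument. Sections A.5 and A.6 give the proof.

**Theorem 3.4.** *Consider model (4) with $N\ge2$ linearly independent inputs and arbitrary fixed labels. Suppose that the smallest eigenvalue of $K$ is simple. For every sufficiently small $\epsilon_0$, there are $c,C>0$ such that the following holds for all large $m$. With probability at least $c$, GD converges to a point of $J^*$ at which*
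$$
c\sqrt m\le\#\{(i,j):w_j^Tx_i=0\}\le C\sqrt m.
$$

*Proof sketch.* A narrow cone around the slowest eigenvector is invariant for the residual. Inside it, one example pushes certain neurons across a kink and another pushes them back. Section A.7 gives the proof.

The hypotheses of Theorem 3.4 hold for almost all inputs when $p\ge N$. Thus Theorems 3.3 and 3.4 separate SGD from GD on the same networks and data.

## A APPENDIX

Constants $c,C$ may change from line to line. We write $\mathcal F_n$ for the history up to time $n$, before $i_n$ is drawn.

### A.1 A MODEL SYSTEM AND AUXILIARY LEMMAS

For $A\ge2$ and $t\in[2,3]$, define vectors in $\mathbb R^{N+1}$ by
$$
\begin{aligned}
h_-&=(e_1+e_3)/\sqrt2, & h_+&=(e_1+e_2+e_3+e_4)/\sqrt2,\\
h_2&=\sqrt2\,e_3, & h_3&=\sqrt2\,(\cos\tfrac\pi8\,e_3+\sin\tfrac\pi8\,e_4),\\
h_4&=(e_3+e_5)/\sqrt2, & h_i&=e_{i+1}\quad(6\le i\le N),
\end{aligned}
$$
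$$
h_5=e_6+A\big[te_1-e_2+t(t-1)(e_3+e_7+\dots+e_{N+1})\big].
$$
These vectors form a basis. For $j\ne5$ we have $\|h_j\|^2\in\{1,2\}$ and $h_5^Th_j>0$. Put
$$
\rho_j(u)=h_j^Tu,\qquad r(u)=(\max\{\rho_-,\rho_+\},\rho_2,\dots,\rho_N).
$$
An *$(\eta,\delta)$-step* with example $i$ is
$$
u'=u-\rho_j(u)(\eta h_j+\xi),\qquad \|\xi\|\le\delta.\tag{5}
$$
Here $j=i$ for $i\ge2$, and $j$ attains the maximum for $i=1$. Thus example 1 uses $h_+$ if $u_2+u_4>0$ and $h_-$ if $u_2+u_4<0$. An *$(\eta,\delta)$-process* takes such steps with independent uniform examples. Errors and tie-breaking may depend on the past and on the current example. We write its states as $u^{(n)}$.

Let $V_\pm$ be the span of $(h_\pm,h_2,\dots,h_N)$, and $\Gamma^\pm$ the Gram matrix of this family. On a fixed branch and without errors, example $i$ acts on residuals by
$$
B_i^\pm r=r-\eta r_i\Gamma^\pm e_i.
$$
These maps are invertible for $\frac12<\eta<1$.

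We use the following theorem of Furstenberg & Kifer (1983); see also Bougerol & Lacroix (1985, Chapter III). Suppose that finitely many invertible matrices have no common invariant subspace other than zero and the whole space. Then their i.i.d. products $P_n$ satisfy $n^{-1}\mathbb E\log\|P_nv\|\to\lambda$ uniformly over unit vectors $v$, where $\lambda$ is the top Lyapunov exponent.

**Lemma A.1.** *Given $M$, every sufficiently large $A$ has the following property. For each $\eta\in(\frac12,1)$, there are $t\in[2,3]$ and $n_0$ such that, on both branches,*
$$
\mathbb E\log\frac{\|B^\pm_{i_{n_0}}\cdots B^\pm_{i_1}r\|}{\|r\|}\ge(M+1)n_0\qquad(r\ne0).\tag{6}
$$

*Proof.* Fix a branch and a word of length $n$ containing example 5 exactly $k$ times. Let $P(t)$ be the corresponding product of the matrices $I-\eta h_jh_j^T$. Its entries are polynomials in $t$ of degree at most $4k$. The other examples give non-expansive maps, and $V_\pm^\perp$ is fixed. Hence
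$$
0\le\log\|P(t)\|\le k(2\log A+C)\qquad(2\le t\le3),
$$
where $C$ depends only on $N$.

Take $t_0=0$ on the minus branch and $t_0=1$ on the plus branch. Then $h_5(t_0)$ is orthogonal to all other vectors of that branch. If $v$ is its direction, the polynomial $\psi(t)=v^TP(t)v$ satisfies
$$
|\psi(t_0)|=\big|1-\eta\|h_5(t_0)\|^2\big|^k\ge(A^2/4)^k.
$$
For every complex $\zeta$,
$$
\int_2^3\log|t-\zeta|\,dt\ge\log|t_0-\zeta|-C.
$$
Indeed, the integral is bounded below for $|\zeta|\le6$, and the two distances are comparable for $|\zeta|>6$. Factoring $\psi$ gives
$$
\int_2^3\log\|P(t)\|\,dt\ge k(2\log A-C).
$$
Take expectations, divide by $n$ and apply dominated convergence. The two Lyapunov exponents satisfy
$$
\int_2^3\lambda_\pm(t)\,dt\ge\frac{2\log A-C}{N},\qquad \lambda_\pm(t)\le\frac{2\log A+C}{N}.
$$
Considering their sum, we find a $t$ at which both are at least $(2\log A-3C)/N$. This exceeds $M+1$ for large $A$.

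The positive exponents are attained on $V_\pm$, where the maps are conjugate to the $B_i^\pm$. A nonzero invariant subspace of $V_\pm$ contains a vector not orthogonal to some $h_j$, so it contains $h_j$. It then contains $h_5$, and hence every vector of the branch. The cited theorem gives (6). $\square$

**Lemma A.2.** *Fix $A\ge2$ and $\beta>0$. There is $L$ such that, for every $\omega>0$, the following holds when $|1-\eta|$ and $\delta$ are small enough, uniformly in $t\in[2,3]$. If $\|r(u)\|\ge\beta\|u\|$, then with probability at least $N^{-L}$ the norm after $L$ steps is at most $\omega\|u\|$.*

*Proof.* In Steps 1 and 2 we take $\eta=1$ and $\delta=0$.

**Step 1: If $|u_3|>\sqrt2|u_2|$, some word sends $u$ to $u_6e_6$ without meeting a tie.**

Examples 2 and 3 act as reflections of the $(u_3,u_4)$-plane. They generate the dihedral group of order 16, which contains the rotation by $\pi/4$ and the map $(u_3,u_4)\mapsto(-u_4,-u_3)$.

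The word $4,2,4$ sets $u_3$ and $u_5$ to zero and changes nothing else. Its first letter gives $u_3=-u_5$, its second gives $u_3=u_5$, and its third removes both. In the same way, $1,2,1$ sets $u_1$ and $u_3$ to zero whenever $u_2+u_4<0$. Examples $i\ge6$ remove $u_7,\dots,u_{N+1}$.

Put $D=|u_3|$, $D'=D/\sqrt2$ and $b=u_2$, so that $D'>|b|$. Using rotations and $4,2,4$, remove $u_4$ and $u_5$. Rotate again, so that the first four coordinates are $(u_1,b,0,-D)$. Continue as follows:
$$
\begin{aligned}
(u_1,b,0,-D)&\xrightarrow{1,2,1}(0,b,0,-D)\xrightarrow{\text{rotate}}(0,b,-D',D')\\
&\xrightarrow{\ 1\ }(-\tfrac b2,\tfrac b2,-D'-\tfrac b2,D'-\tfrac b2)\\
&\xrightarrow{\text{reflect}}(-\tfrac b2,\tfrac b2,-D'+\tfrac b2,D'+\tfrac b2)\\
&\xrightarrow{\ 1\ }(-b,0,-D',D')\xrightarrow{\text{rotate}}(-b,0,0,-D)\xrightarrow{1,2,1}(0,0,0,-D).
\end{aligned}
$$
The two words $1,2,1$ use $h_-$, because $b-D<0$ and $-D<0$. The other two occurrences of example 1 use $h_+$, because $b+D'>0$. A last rotation and $4,2,4$ remove $D$.

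**Step 2: If $|\rho_5(u)|\ge\beta'\|u\|>0$, a word of bounded length sends $u$ to zero.**

Repeating example 5 a total of $k$ times gives
$$
u-\rho_5(u)\,\frac{1-(1-\|h_5\|^2)^k}{\|h_5\|^2}\,h_5.
$$
Choose $k$, depending only on $A,N,\beta'$, so large that this vector is close in direction to $\pm h_5$. Since $t(t-1)\ge2$, it satisfies the hypothesis of Step 1, and its sixth coordinate $s$ is nonzero. Step 1 sends it to $se_6$.

Example 5 then gives $s(e_6-h_5)$. This vector satisfies the hypothesis of Step 1 and has sixth coordinate zero. A second use of Step 1 sends it to zero.

**Step 3: Perturbation.**

The word in Step 2 depends only on the sign of $\rho_5(u)$. All its branch inequalities are strict on the compact set
$$
\|u\|=1,\qquad |\rho_5(u)|\ge\beta',\qquad t\in[2,3].
$$
For small $|1-\eta|$ and $\delta$, it therefore uses the same branches, and its output tends to zero uniformly.

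Finally, suppose that $\|r(u)\|\ge\beta\|u\|$ but $|\rho_5(u)|<\beta'\|u\|$. For small $\beta'$, another example has residual at least $\beta\|u\|/\sqrt N$ in absolute value. Every $h_5^Th_j$ is bounded below, so one step with that example changes $\rho_5$ by at least $c\beta\|u\|$. It multiplies the norm by at most $C$. Taking $\beta'$ small enough reduces this case to Step 2. Padding all words to a common length $L$ costs a bounded factor. $\square$

### A.2 CONVERGENCE OF THE MODEL SYSTEM

**Proposition A.3.** *Given $M\ge1$ and a sufficiently large $A$, there are $t\in[2,3]$, $\eta\in(\frac12,1)$ and $n_0,\delta,\gamma,C>0$ such that (6) holds and every $(\eta,\delta)$-process satisfies*
$$
\mathbb E\Big(\sum_n\|r(u^{(n)})\|\Big)^\gamma\le C\|u^{(1)}\|^\gamma.\tag{7}
$$
*Almost surely, either $u^{(n)}\to0$, or $r(u^{(n)})=0$ at some finite time.*

*Proof.* We choose the parameters in the order $A,\beta,L,\omega,\eta,(t,n_0),\delta$. Write $r_n=r(u^{(n)})$.

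Divide time into rounds. A round starting at $u$, with $R=\|u\|$, first *waits* until one of the following occurs:

- (a) $\|r_n\|\ge\beta R$;
- (b) the sum of the preceding $\|r_k\|$ in this round reaches $\beta R/\delta$.

The wait may be empty. The round then takes $L$ further steps, where $L$ is given by Lemma A.2 for $\beta/2$. If the residual vanishes, the process stops moving, and we set $R=0$ for later rounds.

**Step 1: The state hardly moves while waiting.** Suppose that $\|r(u)\|<\beta R$. Let $V$ be the space $V_\pm$ of an active branch at $u$. The projection of $u$ on $V$ has norm at most $C\beta R$. The functional $\rho_+-\rho_-$ is nonzero on the line $V^\perp$, because the $h_j$ form a basis. For small $\beta$, the point $u$ is thus at distance at least $cR$ from the kink hyperplane.

As long as the branch is unchanged, only the errors in (5) move the projection on $V^\perp$. By (b), their total during the wait is at most $2\beta R$. By (a), the projection on $V$ has norm at most $C\beta R$, including after the last step. Hence $\|u^{(n)}-u\|\le C\beta R$.

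These constants depend only on $A$ and $N$. Fix $\beta$ so small that, by induction, the branch cannot change during the wait and $R/2\le\|u^{(n)}\|\le2R$.

**Step 2: The wait usually ends by (a).** During the wait,
$$
r_{n+1}=B^\pm_{i_n}r_n+O(\delta\|r_n\|).
$$
Extend this sequence beyond the wait by the exact maps $B_i^\pm$. Let $X_k$ be its norm $kn_0$ steps after the start of the round. By (6) and invertibility, for small $\delta$ the increments of $\log X_k$ are bounded and have conditional mean at least 1. So the wait is almost surely finite if its initial residual is nonzero.

Jensen's inequality shows that the conditional mean of $X_{k+1}$ is at least $eX_k$. Let $\kappa$ be the first block index at or after the end of the wait. Since $X_{k\wedge\kappa}\le CR$,
$$
(e-1)\,\mathbb E\sum_{l<k\wedge\kappa}X_l\le\mathbb EX_{k\wedge\kappa}\le CR.
$$
Consequently
$$
\mathbb E\sum_{\text{wait}}\|r_n\|\le C_1R,\tag{8}
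$$
where $C_1$ may depend on $n_0$ but not on $\delta$. Alternative (b) has probability at most $C_1\delta/\beta$, which is at most $\frac12$ for small $\delta$.

**Step 3: Rounds contract.** Let $\Lambda\ge1$, depending only on $A$ and $N$, bound the growth of the norm in one step. The norm $R'$ at the end of a round is always at most $2\Lambda^LR$. By Step 2 and Lemma A.2, it is at most $2\omega R$ with probability at least $q=N^{-L}/2$.

Choose $\omega$ so that
$$
q\log(2\omega)+\log(2\Lambda^L)<0.
$$
Next choose $\eta<1$ as in Lemma A.2, then $t$ and $n_0$ by Lemma A.1, and finally $\delta$. For small $\gamma\in(0,1]$,
$$
\mathbb E(R'/R)^\gamma\le q(2\omega)^\gamma+(1-q)(2\Lambda^L)^\gamma<1.
$$
The starting norms $R_k$ of the rounds therefore satisfy $\sum_k\mathbb ER_k^\gamma\le C\|u^{(1)}\|^\gamma$. Together with (8), Jensen's inequality and subadditivity of $s\mapsto s^\gamma$, this proves (7). Also $R_k\to0$ almost surely, and the norm within round $k$ is at most $2\Lambda^LR_k$. This proves the last assertion. $\square$

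### A.3 PROOF OF THEOREM 3.1

Fix the parameters of Proposition A.3. Embed the $h_j$ in $\mathbb R^d$ and put $\hat h_j=\sqrt{\eta/\epsilon_0}\,h_j$. Consider all inputs sufficiently close to
$$
x_1=(\hat h_-,\hat h_+),\qquad x_i=(\hat h_i,\hat h_i)\quad(i\ge2).
$$

**Item 1.** For every branch, $\epsilon_0$ times the Gram matrix of its gradients is close to $\eta\Gamma^-$ or $\eta\Gamma^+$. By invertibility and compactness of the unit sphere, (6) holds for its residual maps with $Mn_0$ on the right. Iterating gives $\lambda\ge M$. Its sharpness is at least $\|v_5\|^2/N\ge M/\epsilon_0$, provided that $A$ is large.

**Item 2.** Define
$$
\varphi_-(\theta)=\theta^Tx_1'-y_1,\qquad \varphi_+(\theta)=\theta^Tx_1''-y_1,\qquad \varphi_i=r_i\quad(i\ge2),
$$
and define $u(\theta)$ by $h_j^Tu(\theta)=\varphi_j(\theta)$ for all $j$.

A step of (1) is $-\epsilon_0\varphi_jv$, with $v$ close to $\hat h_j$. The resulting change in $\varphi_k$ is the inner product of this step with a vector close to $\hat h_k$. For $k\ge2$, that vector is a convex combination of the two patches. Thus
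$$
\varphi_k(\theta_{n+1})-\varphi_k(\theta_n)=-\varphi_j(\theta_n)\big(\eta\,h_k^Th_j+o(1)\big).\tag{9}
$$
The error tends to zero as the input neighborhood shrinks, uniformly in $\theta_n$ and in the labels. Hence $u(\theta_n)$ is an $(\eta,\delta)$-process.

By (7), $\sum_n\|r(\theta_n)\|<\infty$ almost surely. Since $\|\theta_{n+1}-\theta_n\|\le C\|r(\theta_n)\|$, the path has finite length and its limit lies in $J^*$.

**Item 3.** Each step map is piecewise affine. Its linear parts $I-\epsilon_0vv^T$ are invertible, because $\eta\|h_j\|^2\ne1$. The set $J^*$ is null, and there are countably many words. So for almost every $\theta_1$, no word reaches $J^*$. Proposition A.3 then gives $u(\theta_n)\to0$. At the limit $\varphi_-=\varphi_+$, so it is a kink. $\square$

The map $u$ is a small Lipschitz perturbation of an affine surjection. Together with the remaining $d-N-1$ coordinates, it is a bi-Lipschitz change of variables. The set $\{r(u)=0\}$ consists of two half-lines meeting at zero. This proves the statement about dimensions after Theorem 3.1.

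### A.4 PROOF OF THEOREM 3.2

Scaling all inputs and labels by a common positive factor multiplies the update by its square. We may therefore assume that $\epsilon_0=\eta$.

Put $\nu=h_+-h_-=(e_2+e_4)/\sqrt2$ and $h_1=h_-$. Then $\nu\perp h_1$. An orthonormal basis of $\nu^\perp$ is
$$
e_1,\quad e_3,\quad (e_4-e_2)/\sqrt2,\quad e_5,\dots,e_{N+1}.
$$
By inspection, the coordinates $H_{i1},\dots,H_{iN}$ of each $h_i$ in this basis are nonnegative. Put $b_1=1$ and $b_i=h_i^T\nu$ for $i\ge2$.

For small $\kappa>0$, choose linearly independent $x_i\in\mathbb R^p$ within distance $\kappa$ of $b_ie_1$. Independence lets us prescribe all preactivations. Define $\theta^\circ$ as follows:

- For $j\le N$, take $a_j=0$ and $w_j^Tx_i=H_{ij}+\kappa$.
- For $j=N+1$, take $a_j=1$, $w_j^Tx_1=0$, and $w_j^Tx_i=\kappa$ for $i\ge2$.
- For $j>N+1$, take $a_j=0$ and $w_j^Tx_i=\kappa$.

Let $y_i=f(\theta^\circ,x_i)$. For nearby parameters and data, the residuals $\varphi_i=r_i$ with $i\ge2$ are smooth. Also $r_1=\max\{\varphi_-,\varphi_+\}$, where
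$$
\varphi_-=\sum_{j\ne N+1}a_jw_j^Tx_1-y_1,\qquad \varphi_+=\varphi_-+a_{N+1}w_{N+1}^Tx_1.
$$
Consider the gradients at $\theta^\circ$, up to errors $O(\kappa)$. In $(a_1,\dots,a_N)$ they are the rows of $H$. In $w_{N+1}$ they are $0$ for $\varphi_-$, $e_1$ for $\varphi_+$, and $b_ie_1$ for $\varphi_i$. All other components vanish. Their Gram matrix therefore tends to $(h_k^Th_j)$ as $\kappa\to0$.

Fix $\kappa$ small. By continuity, we can choose a ball $U$ around $\theta^\circ$ and an open neighborhood of the data on which the following hold:

- Every step starting in $U$ satisfies (9), with an error small enough for Proposition A.3.
- Each smooth piece of a step map has invertible Jacobian $I-\eta\nabla\varphi_j\nabla\varphi_j^T-\eta\varphi_j\nabla^2\varphi_j$ in $U$.
- Every global minimum in $U$ is $M$-unstable, by the argument of Section A.3.

The map $\varphi$ is a submersion at $\theta^\circ$. After shrinking the data neighborhood, the implicit function theorem gives a zero $\theta^*$ of $\varphi$ in the concentric ball of half the radius. This point is a kink.

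Define $u(\theta)$ as before. If SGD leaves $U$, continue $u(\theta_n)$ by (5) with zero errors. We have $\|u(\theta_1)\|\le C\|\theta_1-\theta^*\|$. By (7) and Markov's inequality, with probability at least $1-C\|\theta_1-\theta^*\|^\gamma$, the path stays in a compact subset of $U$ and has finite length.

Within $U$, preimages of null sets under the step maps are null. So for almost every $\theta_1$ the residual never vanishes on this event. Hence $u(\theta_n)\to0$, and the limit is a kink. $\square$

### A.5 AUXILIARY LEMMAS FOR WIDE NETWORKS

Write $r_n=r(\theta_n)$. Put $\Delta_n=\epsilon_0(r_n)_{i_n}e_{i_n}$ for SGD and $\Delta_n=\epsilon_0r_n/N$ for GD. With $\sigma_{jk}=1\{w_j^Tx_k>0\}$, both algorithms read
$$
w_j\leftarrow w_j-\frac{a_j}{\sqrt m}\sum_k(\Delta_n)_k\,\sigma_{jk}x_k.
$$
Given $R$, let $\tau$ be the first $n$ with $\sum_{k<n}\|\Delta_k\|_1>R$.

**Lemma A.4.** *Fix $R,\delta>0$. With probability tending to one, the initialization has the following properties, whatever examples are drawn.*

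1. *Only $O(\sqrt m)$ neurons start within $R/\sqrt m$ of some hyperplane $x_i^\perp$. If any three inputs are independent, no neuron starts this close to three of them.*
2. *Before $\tau$, the fraction of active neurons on each example is within $\delta$ of $\frac12$. If $n+1<\tau$, then*
$$
\|r_{n+1}-r_n+K\Delta_n\|\le\delta\|\Delta_n\|.\tag{10}
$$

*Proof.* For one neuron, the two events in item 1 have probabilities $O(m^{-1/2})$ and $O(m^{-3/2})$. Item 1 follows from binomial concentration and a union bound.

Before $\tau$, each neuron has moved by at most $R/\sqrt m$. All but $O(\sqrt m)$ neurons thus keep their initial patterns. By the law of large numbers, their active fraction is $\frac12+o(1)$, and their contribution to the change in $r$ is $-(K+o(1))\Delta_n$. The remaining neurons contribute $O(m^{-1/2})\|\Delta_n\|$. $\square$

We next describe one neuron in the limit $\delta=0$. Fix a set $S$ of one or two examples, and fix $\sigma_l\in\{0,1\}$ for $l\notin S$.

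A *state* is a triple $(\alpha,c,\sigma)$. Here $\alpha\in\mathbb R^N$, $c\in\mathbb R^S$, and $\sigma\in\{0,1\}^N\setminus\{0\}$ extends the fixed values. We require $(2\sigma_i-1)z_i\ge0$ for $i\in S$, where
$$
z_i=\sum_{l\in S}G_{il}c_l+\sum_{l\notin S}G_{il}\sigma_l\alpha_l.\tag{11}
$$
The *move* $k$ computes $\Delta=\epsilon_0(K\alpha)_k$ and subtracts it from $\alpha_k$. If $k\in S$, it also subtracts $\sigma_k\Delta$ from $c_k$. Any state with the resulting $(\alpha,c)$ is a *successor*.

**Lemma A.5.** *Suppose that Assumption 2.1 holds. For all but countably many $\epsilon_0\in(0,2)$, the following is true for every $T$. Let $\mathcal N$ be a closed set of states satisfying $\|c\|\le T\|\alpha\|$, such that each of its states has a successor in $\mathcal N$ under every move. Then $\alpha=0$ throughout $\mathcal N$.*

*Proof.* Cycling through all moves except $k$ is relaxed coordinate descent for the positive definite form $\alpha^TK\alpha$. It converges to
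$$
F_k\alpha=\alpha_kQe_k/Q_{kk}.
$$
Because $\mathcal N$ is closed and $\|c\|\le T\|\alpha\|$, this operation can be carried out within $\mathcal N$. It preserves $\alpha_k$, and also $c_k$ if $k\in S$.

**Step 1: On $\mathcal N$, each $c_i$ lies between $0$ and $\alpha_i$.** Alternate $F_i$ with move $i$. Each such move multiplies $\alpha_i$ by $1-\epsilon_0/Q_{ii}$. This factor lies in $(0,1)$, since $Q_{ii}\ge1/K_{ii}=2$. So $\alpha\to0$, and hence $c_i\to0$. The amounts subtracted from $\alpha_i$ have one sign, and the initial $c_i$ is the sum of a subset of them.

**Step 2: Signs can be reversed.** The map $F_l$ sends $Qe_k$ to $(Q_{lk}/Q_{ll})Qe_l$. No entry of $Q$ vanishes, and going around the triangle in Assumption 2.1 reverses the sign. Therefore the orbit closure of any $\alpha\ne0$ contains positive multiples of both $Qe_k$ and $-Qe_k$, for every $k$. In particular, a finite word can give any coordinate either sign.

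**Step 3: The exceptional learning rates.** Start at $\alpha=Qe_1$ and follow a word beginning with move 1. The amount $\Delta_n$ of its $n$th move is a polynomial in $\epsilon_0$ of degree exactly $n$. Indeed, $\Delta_1=\epsilon_0$, and each later leading coefficient is the preceding one times $-K_{i_{n+1}i_n}\ne0$.

Thus, for each $i$, the polynomials $Q_{i1},\Delta_1,\Delta_2,\dots$ are linearly independent. Exclude the roots of their nontrivial finite integer combinations, over all such words and all $i$. This is a countable set.

**Step 4: The pattern must become constant.** Suppose that $\mathcal N$ has a state with $\alpha\ne0$. It then has one with $\alpha$ a nonzero multiple of $Qe_1$. Start there with move 1 and follow successors in $\mathcal N$. By Step 3, no $\alpha_i$ ever vanishes.

Let $i\in S$, and consider a move that reverses the sign of $\alpha_i$, made with $\sigma_i=s$. It preserves $c_i-s\alpha_i$. By Step 1, this quantity has opposite weak signs before and after the move. So it is zero.

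Now take two such moves, with indicators $s$ and $s'$. Let $\alpha_i'$ be the value just after the first. Comparing $c_i$ at the two moves gives
$$
(s-s')\alpha_i'=\sum_n(\sigma_i^{(n)}-s')\Delta_n,
$$
where the sum runs over the intervening moves $i$. The number $\alpha_i'$ is its initial value minus earlier amounts. Step 3 therefore forces $s=s'=\sigma_i^{(n)}$ for all these $n$.

Follow a word during which every $\alpha_i$, $i\in S$, has changed sign. From any later state we can make move $i$ and then reverse $\alpha_i$ again. Hence all later states have the same pattern $\sigma$, and they satisfy $c_i=\sigma_i\alpha_i$ for $i\in S$.

By (11), $z_i=\sum_lG_{il}\sigma_l\alpha_l$ now has one weak sign on a whole orbit. By Step 2, this functional vanishes on every $Qe_k$, so it is zero. This contradicts $\sigma\ne0$ and $G_{il}\ne0$. $\square$

**Corollary A.6.** *For such an $\epsilon_0$ and any $T$, there are $L$ and $\delta'>0$ for which the following is impossible: to assign a state to each word of length at most $L$, with $\alpha\ne0$ at the root and $\|c\|\le T\|\alpha\|$ everywhere, so that every move is performed with error at most $\delta'\|\alpha\|$.*

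*Proof.* Otherwise let $L\to\infty$ and $\delta'\to0$, normalizing $\|\alpha\|=1$ at the root. A diagonal subsequence gives an exact infinite tree. The closure of its set of states contradicts Lemma A.5. $\square$

### A.6 PROOF OF THEOREM 3.3

Take $\epsilon_0$ as in Lemma A.5. Fix $R$, and condition on an initialization as in Lemma A.4, with $\delta$ small. By (10), a step with example $k$ and $n+1<\tau$ changes $r^TQr$ by
$$
-\epsilon_0(2-\epsilon_0/2)r_k^2+O(\delta\|r\|^2).
$$
The expectation of $r_n^TQr_n1\{n<\tau\}$ thus decays geometrically. It follows that
$$
\mathbb E\Big[\sum_{n\le k<\tau}\|r_k\|\ \Big|\ \mathcal F_n\Big]\le C_0\|r_n\|,\tag{12}
$$
with $C_0$ independent of $R$ and $m$. Since $\mathbb E\|r_1\|$ is bounded in $m$, the unconditional probability of $\tau<\infty$ is at most $C/R+o(1)$. On $\{\tau=\infty\}$, SGD converges almost surely to a point of $J^*$.

Before $\tau$, the affine pieces of the step maps are invertible, because $\epsilon_0(\frac12+\delta)<1$. The initialization has a density. So almost surely no preactivation is exactly zero at a finite time before $\tau$.

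Suppose that $\tau=\infty$ and the limit is a kink. Then some neuron $j$ has a set $S$ of one or two examples whose preactivations tend to zero, and its other indicators are constant from some time $n_1$ on. Fix $j$, $S$, $n_1$ and those indicators. Let $\mathcal E$ be this event, with the further requirement that no preactivation vanishes at a finite time. There are countably many such events, so it suffices to show that $P(\mathcal E)=0$.

Put $\alpha=a_jQr$ and $z_i=\sqrt m\,w_j^Tx_i$, and define $c$ by (11). This is possible because the inputs in $S$ are independent. While the defining conditions of $\mathcal E$ hold, (10) shows that SGD performs the moves of Section A.5 with error $O(\delta\|\alpha\|)$.

If the neuron becomes inactive on all examples, or if $r=0$, the neuron never moves again. Either event excludes $\mathcal E$.

If $\|c\|>T\|\alpha\|$ for a large $T$, then $z_S\ne0$ and $\|z_S\|\ge(c_1T-C)\|\alpha\|$, where $c_1>0$ depends only on the inputs. By (12), the expected future movement of $z_S$ before $\tau$ is at most $C\|\alpha\|$. Fix $T$ so large that, by Markov's inequality, $\mathcal E$ then has conditional probability at most $\frac12$.

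Take $L$ from Corollary A.6 and decrease $\delta$ accordingly. At every time $n\ge n_1$, some word of length at most $L$ either excludes $\mathcal E$ or reaches $\|c\|>T\|\alpha\|$. Hence
$$
P(\mathcal E\mid\mathcal F_n)\le1-\tfrac12N^{-L}\qquad(n\ge n_1).
$$
By Lévy's zero-one law, the left side tends almost surely to $1_{\mathcal E}$. So $P(\mathcal E)=0$. Letting $m\to\infty$ and then $R\to\infty$ proves the theorem. $\square$

### A.7 PROOF OF THEOREM 3.4

Let $v$ be a unit eigenvector for the smallest eigenvalue $\lambda_1$ of $K$. This eigenvalue is simple and $K_{ii}=\frac12$, so $\lambda_1<\frac12$. Choose $i$ maximizing $|v_i|$. Then
$$
\sum_{k\ne i}K_{ik}v_kv_i=(\lambda_1-\tfrac12)v_i^2<0.
$$
Since $K_{ik}$ and $G_{ik}$ have the same sign, some $k\ne i$ satisfies
$$
s:=-G_{ik}v_k/v_i\in(0,1).
$$
Put $\eta=\epsilon_0/N$ and $\mu=1-\eta\lambda_1$. Take $\epsilon_0<2$ so small that $\mu>\max\{s,1-s\}$. All eigenvalues of $I-\eta K$ then lie in $(0,1)$, and $\mu$ is strictly the largest.

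**Step 1: The residual stays in a cone.** Fix a small $\kappa>0$. Suppose that
$$
r_1=b_1(v+\xi_1),\qquad 1<b_1<2,\qquad \xi_1\perp v,\qquad \|\xi_1\|<\kappa.
$$
For $\delta$ small compared with $\kappa$, (10) and the spectral gap give inductively
$$
r_n=b_n(v+\xi_n),\qquad \|\xi_n\|\le\kappa,\qquad b_{n+1}/b_n=\mu+O(\delta).
$$
The residuals are then summable, and a large fixed $R$ ensures $\tau=\infty$. So GD converges to a point of $J^*$.

The condition on $r_1$ has probability bounded below for large $m$. Indeed, $r_1$ converges in law to a Gaussian vector. Its covariance is nondegenerate, since each input can be activated alone.

**Step 2: Neurons are captured.** Consider a neuron with $a_j=\operatorname{sign}v_i$ that starts with
$$
w_j^Tx_k\ge1,\qquad w_j^Tx_l\le-1\quad(l\ne i,k).
$$
These signs never change when $m$ is large. At time $n$, put $\zeta_n=\sqrt m\,w_j^Tx_i/(\eta b_n|v_i|)$. Then
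$$
\zeta_{n+1}=\frac{\zeta_n+s-1\{\zeta_n>0\}+O(\kappa)}{\mu+O(\delta)}.
$$
For small $\gamma>0$, consider the interval
$$
I=\Big[-\frac s{1-\mu}+\gamma,\ \frac{1-s}{1-\mu}-\gamma\Big].
$$
Without the errors, both endpoints move strictly inward. The one-sided images of zero are $s/\mu$ and $(s-1)/\mu$. Both are interior to $I$, because $\mu>\max\{s,1-s\}$. Hence $I$ remains invariant for small $\kappa$ and $\delta$. If $\zeta_1\in I$, then $w_j^Tx_i\to0$.

**Step 3: Counting.** The interval $I$ contains a neighborhood of zero. So $\zeta_1\in I$ whenever initially $|w_j^Tx_i|\le c/\sqrt m$. The inputs are linearly independent, so a neuron meets this condition and those of Step 2 with probability at least $c'/\sqrt m$.

With probability tending to one, at least $c'\sqrt m/2$ neurons do so. Intersecting this event with that of Step 1 proves the lower bound. Lemma A.4 gives the upper bound. $\square$

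## REFERENCES

[S] *On the Convergence of SGD under the Over-Parameter Setting.* Manuscript.

P. Bianchi, W. Hachem and S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued and Variational Analysis*, 2022.

P. Bougerol and J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators.* Birkhäuser, 1985.

D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel Journal of Mathematics*, 1983.

M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Commentarii Mathematici Helvetici*, 1983.

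D. Liberzon. *Switching in Systems and Control.* Birkhäuser, 2003.

R. Mulayoff, T. Michaeli and D. Soudry. The implicit bias of minima stability: a view from function space. *NeurIPS*, 2021.

M. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics*, 1970.

D. Qiao, K. Zhang, E. Singh, D. Soudry and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. *NeurIPS*, 2024.

L. Wu, C. Ma and W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*, 2018.

L. Ziyin, B. Li, T. Galanti and M. Ueda. The probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.
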